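# The Minimax Value of Extra Waves: Experimental Design for Subgroup Effects under Population Shift with Known Moment Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that reports treatment effects for subgroups of a target population can fix its sample in advance or choose it in waves. We determine how much the waves can reduce worst-case error when the designer knows only a bound on the mean and on the second moment of the outcome in each covariate–arm cell. There are finitely many cells and subgroups, the subgroups may overlap, and no comparison depends on how many there are.

For target-weighted squared error, a semidefinite program gives a one-wave design whose worst-case risk is at most $e\approx2.72$ times that of any sequential experiment, at every budget. We then allow an arbitrary norm, which covers subgroups selected after the data are seen. For large $M$ and $\log^4M\le B\le M$, one wave of $BM$ units matches the worst-case root mean squared error of any sequential experiment with $M$ units, up to a factor of order

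$$\frac{\log M}{\log B}\left(1+\frac{\log\min(\Gamma,M)}{\log B}\right).$$

Here $\Gamma$ is the spread of the signal-to-noise bounds across cells. This order is sharp, and a two-wave experiment attains it.

## 1 Introduction

Dang, Pham and Nguyen (2026) study how to divide an experimental sample when group average treatment effects (GATEs) will be judged under a deployment population. Their target-weighted Neyman allocation (TWNA) gives group $k$ a share proportional to $\sqrt{q_k}\,s_k$, where $q_k$ is its deployment weight and $s_k$ is the sum of its two arm standard deviations. The rule minimizes a leading variance term for a fixed partition. They list multi-wave adaptation and learned groups as next steps.

Both matter once the subgroups are numerous. Reports often cover overlapping segments, and the segments shown are often picked after the experiment from a catalogue much larger than the sample. Early outcomes could then tell the experimenter where to look. **For an arbitrary family of subgroups and a finite budget, how much worst-case precision is lost by choosing the whole sample in advance?**

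We answer this when each cell has known bounds on its mean and second moment, and nothing else is assumed. Under target-weighted squared error the loss is at most a factor $e$. Under any other norm it is at most polylogarithmic in the budget. It can nevertheless be unbounded, and we find the exact order at which extra units compensate for it.

The main difficulty is a lower bound that holds for every sequential experiment and every norm. We prove it by hiding a signal among independent copies of itself. The experiment cannot tell which copy matters, so it cannot concentrate its information on that copy.

### 1.1 Toy Example

Let one group hold 99% of the target population, and let $10^6$ small groups share the rest equally. Take binary outcomes, so that $s_k\le1$, and a budget of 100 units. With $s_k=1$, TWNA gives the large group less than one unit.

Theorem 1 shows that the relevant finite-budget criterion is $\sum_kq_k/(m_k+1)$, where $m_k$ is the number of units given to group $k$. It equals $0.51$ at the TWNA allocation. Its minimum is $0.0198$, reached by giving every unit to the large group. No experiment, with any number of waves and any estimator, has worst-case risk below $0.0198/e$.

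Under the moment bounds just described, the paper contributes three results.

1. For target-weighted squared error, it computes the minimax risk over all sequential experiments to within a factor $e$, and gives a one-wave design that achieves this factor (Theorem 1).
2. For every norm, it bounds the gain from sequential sampling by a quantity free of the number of cells and subgroups (Theorem 2).
3. It shows that the resulting trade-off between extra units and extra waves has the correct order (Theorem 3).

## 2 Related Work

*Stratified and adaptive design.* Neyman (1934) allocation and its pilot-based versions (Hahn, Hirano and Karlan 2011; Dang et al. 2026) optimize an asymptotic variance. Armstrong (2022) shows that sequential designs cannot improve on the optimized efficiency bound for an average effect. Theorem 1(ii) is a statement of that known kind, included to connect our criterion to TWNA. For heterogeneous effects, limits on active sampling are known in particular models, such as Hölder regression under $L_2$ loss (Castro, Willett and Nowak 2005) and linear conditional effects (Gao et al. 2026).

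*Minimax estimation under a fixed design.* Linear estimators are nearly minimax for a bounded normal mean vector (Donoho, Liu and MacGibbon 1990). Juditsky and Nemirovski (2018) treat linear images of such a vector by semidefinite programming, with a logarithmic loss. Our criterion has the same form as theirs. Our general estimator is a polyhedral estimate in the sense of Juditsky and Nemirovski (2020), built from local packings in the tradition of Le Cam (1973) and Birgé (1983). For passive sampling, Hu, Peale and Reingold (2022) relate accuracy over a family of subgroups to metric entropy, up to powers of the accuracy level.

*The power of adaption.* For deterministic algorithms and linear problems, adaption gains at most a factor two (Gal and Micchelli 1980). Heinrich (2023) showed that randomized algorithms can gain a power of the budget. His example is the computation of many group means for inputs in an $L_p$ ball with $2<p<\infty$. Krieg, Novak and Ullrich (2024) bound the largest gain for arbitrary linear measurements, and single out function values as an open direction. Our setting has noisy function values and pointwise bounds on the input.

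*Gap and positioning.* We know of no published comparison of sequential and one-wave experiments that is sharp over all subgroup families and all norms. Several ingredients of our proofs are borrowed:

- the van Trees inequality (Gill and Levit 1995) and Gaussian rounding of semidefinite programs (Nesterov 1998);
- embedding one instance among independent copies, as in direct-sum arguments (Bar-Yossef et al. 2004);
- the search for large Fourier coefficients (Goldreich and Levin 1989; Kushilevitz and Mansour 1993).

## 3 Method

Let $\mathcal X$ be a finite covariate space. A *cell* is a pair $i=(x,a)$ with $a\in\{0,1\}$. Sampling it returns a fresh draw of $Y(a)$ given $X=x$, with mean $\mu_i$. Outcomes may be centered at any fixed working prediction.

The target population $Q$ is known, and conditional effects transport to it. Let $G_1,\dots,G_K\subseteq\mathcal X$ be subgroups of positive target mass. The estimands are

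$$\tau_k=\sum_xQ(x\mid G_k)\,(\mu_{x,1}-\mu_{x,0}).$$

**Assumption 1 (Known moment bounds).** For known numbers $0<b_i\le\sigma_i$, the outcome in cell $i$ satisfies $|\mu_i|\le b_i$ and $\mathbb EY^2\le\sigma_i^2$. The outcome laws are otherwise unrestricted.

The choice $b_i=\sigma_i$ imposes only the second-moment bound. Put

$$\theta_i=\mu_i/b_i\in[-1,1],\qquad \kappa_i=b_i^2/\sigma_i^2\in(0,1],\qquad \Gamma=\frac{\max_i\kappa_i}{\min_i\kappa_i}.$$

The standardized outcome $\tilde Y=Y/b_i$ has mean $\theta_i$ and second moment at most $1/\kappa_i$. Also $\tau=W\theta$ for a known matrix $W$.

A *sequential* design chooses each cell using all earlier outcomes and a random seed. A *one-wave* design chooses all its cells, possibly at random, before seeing any outcome. For a norm on $\mathbb R^K$, define

$$r_{\rm seq}(M)=\inf\ \sup\ \big(\mathbb E\|\hat\tau-\tau\|^2\big)^{1/2}.$$

The infimum is over sequential designs with at most $M$ units and over all estimators. The supremum is over the laws in Assumption 1. Define $r_{\rm one}(M)$ in the same way with one-wave designs.

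The target-weighted loss is $\|y\|^2=\sum_kq_ky_k^2$ with $q_k>0$. To allow learned groups, list the members of every candidate partition among the $G_k$, and take

$$\|y\|^2=\max_{\Pi}\sum_{k\in\Pi}Q(G_k)\,y_k^2,$$

with the maximum over the candidates $\Pi$. This controls the target-weighted error of whichever partition is selected from the data. Simultaneous accuracy corresponds to $\|y\|=\max_k|y_k|$.

Throughout, $c$, $C$ and $M_0$ are positive universal constants.

### 3.1 Design Criterion and Oracle Design

Consider the target-weighted loss. Absorb $\sqrt{q_k}$ into $\tau_k$ and into row $k$ of $W$, so that the norm is Euclidean. Let $\mathcal C$ be the set of correlation matrices indexed by cells. For $M>0$ define

$$\Phi(M)=\min_H\left\{\max_{\Sigma\in\mathcal C}\operatorname{tr}\big[(W-H)\Sigma(W-H)^\top\big]+\frac1M\Big(\sum_i\frac{\|H_i\|_2}{\sqrt{\kappa_i}}\Big)^2\right\},\tag{1}$$

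where $H_i$ is column $i$ of $H$. Dualizing the inner maximum makes this a semidefinite program.

Given a minimizer $H$, draw cells $i_1,\dots,i_M$ independently from $\rho$ and estimate linearly:

$$\rho_i\propto\frac{\|H_i\|_2}{\sqrt{\kappa_i}},\qquad \hat\tau=\frac1M\sum_{t=1}^M\frac{H_{i_t}\tilde Y_t}{\rho_{i_t}}.\tag{2}$$

If $H=0$, report zero.

**Theorem 1 (Target-weighted squared error).** Under Assumption 1 and the target-weighted loss, the following hold.

(i) For every integer $M\ge1$, procedure (2) has risk at most $\Phi(M)$, and

$$\Phi(M)/e\le r_{\rm seq}(M)^2\le r_{\rm one}(M)^2\le\Phi(M).$$

(ii) Let $\pi(x)=\big(\sum_kq_kQ(x\mid G_k)^2\big)^{1/2}$. For a fixed problem, both $Mr_{\rm seq}(M)^2$ and $M\Phi(M)$ converge to $\big(\sum_{x,a}\pi(x)\sigma_{x,a}\big)^2$. The design (2) converges to $\rho_{x,a}\propto\pi(x)\sigma_{x,a}$.

(iii) Suppose the groups are the individual covariate values and $\kappa_{k,1}=\kappa_{k,0}=\kappa_k$. With $s_k=\sigma_{k,1}+\sigma_{k,0}$,

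$$\Phi(M)=\min_{m_k\ge0,\ \sum_km_k=M}\ \sum_k\frac{q_ks_k^2}{m_k+1/\kappa_k}.$$

The minimizer is $m_k=(\alpha\sqrt{q_k}\,s_k-1/\kappa_k)_+$, where $\alpha$ is set by the budget.

Thus TWNA is the large-budget form of the rule. At a finite budget, each group gives up $1/\kappa_k$ units from a rescaled TWNA allocation, and groups left with nothing are not sampled.

The lower bound in (i) takes a Gaussian vector with the least favorable $\Sigma$ and applies the sine function to each coordinate. This keeps all the means bounded without a logarithmic rescaling. All proofs are in Appendix A.

### 3.2 A One-Wave Design for Any Norm

Write $\|\theta\|_W=\|W\theta\|$. Fix a nonempty set $A$ of cells, and extend vectors indexed by $A$ by zero. For a probability vector $\rho$ on $A$, let

$$\Theta(\rho,v)=\Big\{\theta\in[-1,1]^A:\ \sum_i\rho_i\theta_i^2\le v\Big\}.$$

Call a set *$\epsilon$-separated* if its pairwise $\|\cdot\|_W$-distances exceed $\epsilon$. Let $\varepsilon_h(\Theta)$ be the infimum of those $\epsilon>0$ for which every $\epsilon$-separated subset of $\Theta$ has at most $e^h$ points. For $N\ge1$, the general design criterion is

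$$\mathcal E_A(N)=\sup_{h\ge1}\ \inf_\rho\ \varepsilon_h\big(\Theta(\rho,h/N)\big).$$

**Proposition 1 (One-wave upper bound).** Suppose Assumption 1 holds and $\kappa_i\ge\kappa$ on $A$. Let $N,L\ge2$, $J=\lceil\log N/\log L\rceil$ and $\epsilon>\mathcal E_A(N)$. A one-wave design with at most $CJLN/\kappa$ units estimates $(\theta_i)_{i\in A}$ with root mean squared $\|\cdot\|_W$-error at most $CJ\epsilon$.

The design averages near-optimal choices of $\rho$ at the levels $h=1,L,L^2,\dots$.

### 3.3 Theoretical Guarantees

The criterion $\mathcal E_A$ refers only to fixed sampling proportions. The central step is that it also limits sequential experiments.

**Proposition 2 (Sequential lower bound).** Suppose Assumption 1 holds, $m\ge1$, and $\kappa_iM\le m$ on $A$. With $N=4000\,m\lceil8\log(20m)\rceil$,

$$\mathcal E_A(N)\le432\,r_{\rm seq}(M).$$

Define

$$\Lambda(M,B,\Gamma)=\frac{\log M}{\log B}\left(1+\frac{\log\min(\Gamma,M)}{\log B}\right).$$

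**Theorem 2 (Any subgroups, any norm).** Under Assumption 1, for every target population, subgroup family, norm and $M\ge M_0$, the following hold.

(i) At equal budgets,

$$r_{\rm one}(M)\le C\log^2M\,\big(1+\log\min(\Gamma,M)\big)^{3/2}\,r_{\rm seq}(M).$$

(ii) If $\log^4M\le B\le M$, then

$$r_{\rm one}(BM)\le C\,\Lambda(M,B,\Gamma)\,r_{\rm seq}(M).$$

The proofs of Theorems 1(i) and 2 work for every matrix $W$. Their lower bounds use only outcomes equal to $\pm\sigma_i$. Both results therefore remain true if outcomes are restricted to $[-\sigma_i,\sigma_i]$, or to its two endpoints.

### 3.4 Sharpness

**Theorem 3 (Two waves attain the largest gain).** Let $M\ge M_0$, $\log^4M\le B\le M$ and $\Gamma\ge1$. There is a problem under Assumption 1 with $\max_i\kappa_i/\min_i\kappa_i\le\Gamma$, a uniform target, subgroups of equal mass and the maximum norm, for which:

- $r_{\rm one}(BM)\ge1/10$;
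- a two-wave design with at most $M$ units has worst-case root mean squared error at most $C/\Lambda(M,B,\Gamma)$.

In the construction, each subgroup effect is an average of many terms. A large term reveals where the later terms should be measured. A second wave can use that information, so it misses at most one large term. A single wave misses a constant fraction of them.

## 4 Discussion

Fix $\delta\in(0,1]$ and let $M$ be large. By Theorem 2, one wave of $M^{1+\delta}$ units matches any sequential experiment of size $M$ up to a factor $C/\delta^2$. The factor improves to $C/\delta$ when all cells have the same $\kappa_i$. By Theorem 3, both orders are sharp, and no budget of the form $M^{1+o(1)}$ gives a constant factor for all problems.

The results compare worst-case risks for known bounds $b_i$ and $\sigma_i$. A pilot is still useful for learning unknown scales, and adaptation can help much more on a favorable instance. Restrictions that link different cells, such as sparsity, are outside Assumption 1. The designer must also be able to recruit from any chosen cell.

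The constants in Theorems 2 and 3 are large, and we do not give an efficient algorithm for the design in Proposition 1. The best constant in Theorem 1(i) is open. So is the exact power of the logarithm at equal budgets: our bounds place the largest ratio between $c(\log M/\log\log M)^2$ and $C\log^{7/2}M$.

## 5 Conclusion

Given cellwise moment bounds, a sample chosen in advance is nearly minimax for any family of subgroup effects. For target-weighted squared error it is within a factor $e$ in risk, and it is computed by one convex program. For general norms, large $M$ and $\log^4M\le B\le M$, the largest advantage of $M$ sequential units over $BM$ one-wave units has order $\Lambda(M,B,\Gamma)$.

## Appendix A: Proofs

### A.1 Standard Tools

*Two-point outcomes.* For $\theta$ in the unit cube, let $\tilde Y=\pm\kappa_i^{-1/2}$ with probabilities $(1\pm\sqrt{\kappa_i}\,\theta_i)/2$. These laws satisfy Assumption 1. For a given sequential procedure, let $P_\theta$ be the law of its output and $N_i$ the number of units it takes from cell $i$.

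Random signs with means $p$ and $p'$ have $\chi^2$-divergence $(p-p')^2/(1-p'^2)$. The chain rule and data processing therefore give, for $\|\theta'\|_\infty\le1/2$,

$$\mathrm{KL}(P_\theta\|P_{\theta'})\le\frac43\sum_i\nu_i(\theta)(\theta_i-\theta_i')^2,\qquad \nu_i(\theta)=\kappa_i\,\mathbb E_\theta N_i.\tag{3}$$

*Median of means* (see Lugosi and Mendelson 2019). Let $\delta\le1/2$. From $C(1+v/\eta^2)\log(1/\delta)$ independent copies of a variable with variance at most $v$, its mean can be estimated within $\eta$ with probability at least $1-\delta$.

*Scaling.* For $1\le N'\le N$,

$$\mathcal E_A(N')\le\sqrt{N/N'}\,\mathcal E_A(N),\qquad \sup_{\theta\in[-1,1]^A}\|\theta\|_W\le\sqrt N\,\mathcal E_A(N).\tag{4}$$

The first inequality follows from $\Theta(\rho,h/N')\subseteq\sqrt{N/N'}\,\Theta(\rho,h/N)$. For the second, note that $\{-\theta,0,\theta\}$ has $3>e$ points when $\theta\ne0$. Hence $\|\theta\|_W\le\varepsilon_1(\Theta)$ on each $\Theta=\Theta(\rho,v)$. The set $\Theta(\rho,1/N)$ contains $N^{-1/2}[-1,1]^A$.

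### A.2 Theorem 1 (Target-Weighted Squared Error)

*Upper bound.* The estimator (2) has mean $H\theta$. Its total variance is at most $M^{-1}\sum_i\|H_i\|_2^2/(\kappa_i\rho_i)$, which is the second term of (1). Its squared bias is at most the first term, because

$$\theta\theta^\top\preceq\theta\theta^\top+\operatorname{diag}(1-\theta_i^2)\in\mathcal C.$$

*Lower bound.* We show that, for every $\lambda>0$,

$$r_{\rm seq}(M)^2\ge\lambda e^{-\lambda}\,\Phi(\lambda M).\tag{5}$$

The case $\lambda=1$ gives (i).

The objective in (1) is convex in $H$ and affine in $\Sigma$, and $\mathcal C$ is compact and convex. By the minimax theorem there is a $\Sigma$ at which the objective with budget $\lambda M$ is at least $\Phi(\lambda M)$ for every $H$. Write $\Sigma=VV^\top$, where $V$ has unit rows $v_i^\top$.

Fix $\gamma\in(0,1)$. Draw $g\sim N(0,I)$ and use two-point outcomes with

$$\theta_i=\gamma\sin(\sqrt\lambda\,v_i^\top g).$$

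One outcome from cell $i$ carries Fisher information about $g$ equal to

$$\frac{\lambda\kappa_i\gamma^2\cos^2(\sqrt\lambda\,v_i^\top g)}{1-\kappa_i\gamma^2\sin^2(\sqrt\lambda\,v_i^\top g)}\,v_iv_i^\top\preceq\lambda\kappa_i\,v_iv_i^\top.$$

Take a sequential procedure with worst-case risk $r^2<\infty$. Let $m_i=\mathbb EN_i$ under this prior, and put $\Omega=\operatorname{diag}(\lambda\kappa_im_i)$. Let $\ell$ be minus the $g$-gradient of the log joint density of $g$ and the outcomes, given the seed. Given $g$, the outcome scores are martingale differences. Therefore

$$\mathbb E\,\ell\ell^\top\preceq\mathcal I:=I+V^\top\Omega V.$$

The likelihood is smooth, bounded away from zero, and has bounded gradient. Integration by parts in $g$ is thus valid, and gives

$$\mathbb E\,(W\theta-\hat\tau)\ell^\top=\mathbb E\,\nabla_g(W\theta)=\gamma\sqrt\lambda\,e^{-\lambda/2}\,WV.$$

Put $U=WV\mathcal I^{-1}$ and $\phi=\operatorname{tr}(U\mathcal IU^\top)=\operatorname{tr}(WVU^\top)$. Then

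$$\mathbb E\langle W\theta-\hat\tau,U\ell\rangle=\gamma\sqrt\lambda\,e^{-\lambda/2}\phi,\qquad \mathbb E\|U\ell\|_2^2\le\phi.$$

Cauchy–Schwarz yields $r^2\ge\gamma^2\lambda e^{-\lambda}\phi$.

It remains to compare $\phi$ with $\Phi$. Take $H=UV^\top\Omega$. Then $(W-H)V=U$, so the first term of the objective at $\Sigma$ is $\operatorname{tr}(UU^\top)$. Also $H_i=\lambda\kappa_im_iUv_i$. Since $\sum_im_i\le M$, Cauchy–Schwarz gives

$$\frac1{\lambda M}\Big(\sum_i\frac{\|H_i\|_2}{\sqrt{\kappa_i}}\Big)^2\le\sum_i\lambda\kappa_im_i\|Uv_i\|_2^2=\operatorname{tr}(UV^\top\Omega VU^\top).$$

Adding the two terms shows $\Phi(\lambda M)\le\phi$. Letting $\gamma\uparrow1$ proves (5).

*Large budgets.* Let

$$\beta=\Big(\sum_i\|W_i\|_2/\sqrt{\kappa_i}\Big)^2=\Big(\sum_{x,a}\pi(x)\sigma_{x,a}\Big)^2.$$

The choice $H=W$ gives $M\Phi(M)\le\beta$. Taking $\Sigma=I$ then shows that every minimizer has $\|W-H\|_F^2\le\beta/M$. Thus $H\to W$, which gives $M\Phi(M)\to\beta$ and the limit of $\rho$. By (5), $\liminf Mr_{\rm seq}(M)^2\ge e^{-\lambda}\beta$ for every $\lambda>0$. This proves (ii).

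*Individual groups.* Put $w_k=\sqrt{q_k\kappa_k}\,s_k$, the $\ell_1$ norm of row $k$ of $W$. We claim that

$$\Phi(M)=\min_h\Big\{\sum_k(w_k-h_k)^2+\frac1M\Big(\sum_k|h_k|/\sqrt{\kappa_k}\Big)^2\Big\}.$$

For "$\le$", obtain $H$ by multiplying row $k$ of $W$ by $h_k/w_k$. For "$\ge$", let $\Sigma$ have correlation $-1$ between the two arms of a group and zero across groups, and put $h_k=H_{k,(k,1)}-H_{k,(k,0)}$.

The second term is the minimum of $\sum_kh_k^2/(\kappa_km_k)$ over allocations $m$, with $0/0=0$. Minimizing over $h$ first leaves $\sum_kw_k^2/(1+\kappa_km_k)$. The Karush–Kuhn–Tucker conditions give the allocation in (iii). ∎

### A.3 Proposition 1 (One-Wave Upper Bound)

*Functionals at each level.* For $j=0,\dots,J$, let $h_j=L^j$. Choose $\rho^j$ so that $\Theta_j=\Theta(\rho^j,h_j/N)$ has $\varepsilon_{h_j}(\Theta_j)<\epsilon$. Since $h_J\ge N$, the set $\Theta_J$ is the whole cube.

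A maximal $\epsilon$-separated subset of $\Theta_j$ is an $\epsilon$-net with at most $e^{h_j}$ points. For each net point choose a vector $t$ with $\langle t,\cdot\rangle\le\|\cdot\|_W$ and equality at that point. Let $\mathcal T_j$ be the set of these vectors. Then

$$\|\theta\|_W\le\max_{t\in\mathcal T_j}\langle t,\theta\rangle+2\epsilon\qquad(\theta\in\Theta_j).\tag{6}$$

Because $\|\theta\|_W\le\epsilon$ on $\Theta_0$, we may take $\mathcal T_0=\{0\}$.

*Passing between levels.* Fix $j<J$ and $t\in\mathcal T_{j+1}$. By (6),

$$\max_{\theta\in\Theta_j}\ \min_{t'\in\operatorname{conv}\mathcal T_j}\langle t-t',\theta\rangle\le2\epsilon.$$

The minimax theorem gives a single $t'\in\operatorname{conv}\mathcal T_j$ for which $\langle t-t',\theta\rangle\le2\epsilon$ on all of $\Theta_j$.

The set $\Theta_j$ is the intersection of a cube and an elliptic cylinder, both with $0$ in their interior. Its support function is therefore the infimal convolution of theirs, and the infimum is attained. Consequently

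$$t=t'+a_t+f_t,\qquad\|a_t\|_1\le2\epsilon,\qquad\sum_i\frac{f_{t,i}^2}{\rho^j_i}\le\frac{4\epsilon^2N}{h_j},\tag{7}$$

where $f_{t,i}=0$ whenever $\rho_i^j=0$.

*Sampling.* Draw cells independently from $\rho=J^{-1}\sum_{j<J}\rho^j$. For a sampled cell $i$, the variable $f_{t,i}\tilde Y/\rho_i$ has mean $\langle f_t,\theta\rangle$ and second moment at most $4J\epsilon^2N/(\kappa h_j)$. Set

$$\delta_j=\frac{e^{-h_{j+1}}}{JN},\qquad \eta_j=\epsilon\sqrt{1+\frac{\log(JN)}{h_{j+1}}}.$$

Median of means estimates $\langle f_t,\theta\rangle$ within $\eta_j$, with failure probability $\delta_j$, from

$$C\big(h_{j+1}+\log(JN)+JLN/\kappa\big)$$

units. Since $h_{j+1}\le LN$, this is at most $CJLN/\kappa$. Use the same sample for all $j$ and $t$. All estimates are then accurate with probability at least $1-1/N$. Moreover $\log(JN)\le2\log N\le2JL$, so $\sum_j\eta_j\le CJ\epsilon$.

*Estimation.* Let $\hat\theta$ be the point of least Euclidean norm in the cube that agrees with every estimate within its tolerance $\eta_j$. If there is none, put $\hat\theta=0$. Let $\Delta=(\hat\theta-\theta)/2$, which lies in the cube.

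When all estimates are accurate, $\theta$ is feasible, and so $|\langle f_t,\Delta\rangle|\le\eta_j$. By (7),

$$\max_{t\in\mathcal T_{j+1}}\langle t,\Delta\rangle\le\max_{t\in\mathcal T_j}\langle t,\Delta\rangle+2\epsilon+\eta_j.$$

Summing over $j$ and using (6) at level $J$ gives $\|\Delta\|_W\le CJ\epsilon$. On the remaining event, of probability at most $1/N$, (4) gives $\|\Delta\|_W\le\sqrt N\epsilon$. Together these prove the claim. ∎

### A.4 Proposition 2 (Sequential Lower Bound)

Fix a sequential procedure with at most $M$ units and worst-case root mean squared error at most $r$, where $r>0$. All mean vectors below are supported on $A$, and $\sum_{i\in A}\nu_i(\theta)\le m$ for every $\theta$. Put $R=\lceil8\log(20m)\rceil$.

**Lemma 1 (Compression).** Let $Z$ be a finitely supported random vector in $[-1,1]^A$ with $\mathbb EZ_i^2\le v$ for all $i$, where $v>0$. There is a random vector $\psi$, jointly distributed with $Z$, such that

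$$\mathbb P(\|\psi-WZ\|\le216r)\ge0.9,\qquad I(Z;\psi)\le384\,mvR,$$

where $I$ is mutual information.

*Proof.* We first build a bounded way of adding many signals. We then use the procedure to transmit $Z$ over $R$ rounds.

*A bounded superposition.* Let $k=\lceil1/(128v)\rceil$. For $z\in[-1,1]^k$ define

$$F(z)=\tfrac14\,\operatorname{clip}_{[-2,2]}\Big(\sum_jz_j\Big)\cdot\operatorname{clip}_{[0,1]}\Big(3-\sum_jz_j^2\Big)\in[-\tfrac12,\tfrac12].$$

Let $z^{-j}$ be $z$ with entry $j$ set to zero. The function $F$ is symmetric in its arguments and has three properties.

- **(F1)** $|F(z)-F(z^{-j})|\le\frac14|z_j|+\frac12z_j^2\le\frac34|z_j|$.
- **(F2)** $\sum_j(F(z)-F(z^{-j}))^2\le9/4$. If $\sum_jz_j^2\ge4$, all these values of $F$ vanish. Otherwise apply (F1).
- **(F3)** If $|\sum_{j\ge2}z_j|\le1$ and $\sum_{j\ge2}z_j^2\le1$, then $F(z)-F(z^{-1})=z_1/4$.

*The rounds.* Start from the balance $D_0=RZ/2$. Round $l=1,\dots,R$ has four steps.

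1. Obtain $X^1$ by clipping coordinate $i$ of $D_{l-1}$ to $[-|Z_i|,|Z_i|]$, for each $i$.
2. Independently of everything so far, draw independent decoys $X^2,\dots,X^k$ from the marginal law of $X^1$, and independent fair signs $s_1,\dots,s_k$.
3. Put $\zeta_i=(s_jX_i^j)_{j\le k}$, $\theta_i=F(\zeta_i)$ and $\theta_i^{-j}=F(\zeta_i^{-j})$. Run the procedure afresh on simulated two-point outcomes with mean vector $\theta$, and call its output $O_l$.
4. Set
$$\Delta_l=4s_1(\theta-\theta^{-1}),\qquad D_l=D_{l-1}-\Delta_l,\qquad\psi_l=4s_1(O_l-W\theta^{-1}).$$

Finally put $\psi=(2/R)\sum_l\psi_l$.

*Information.* Let $\omega$ collect the decoys and signs of all rounds. They are drawn from fixed marginal laws, so $\omega$ is independent of $Z$. The vector $\psi$ is a function of $\omega$ and the outputs. Given $(Z,\omega)$, the outputs are independent. In every round $\theta^{-1}$ is a function of $\omega$ alone. Using the product of the laws $P_{\theta^{-1}}$ as a reference measure gives

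$$I(Z;\psi)\le I(Z;O_1,\dots,O_R\mid\omega)\le\sum_{\text{rounds}}\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^{-1}}).$$

Within a round, the vectors $s_jX^j$ are independent and identically distributed. By symmetry, (3) and (F2),

$$\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^{-1}})=\frac1k\sum_j\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta^{-j}})\le\frac4{3k}\,\mathbb E\sum_{i\in A}\nu_i(\theta)\sum_j(\theta_i-\theta_i^{-j})^2\le\frac{3m}k.$$

This is at most $384mv$, which proves the information bound.

*The final balance is rarely nonzero.* Say that a round *fails* at $i$ if $\zeta_i$ violates the conditions of (F3). Both $\mathbb E(\sum_{j\ge2}\zeta_{ij})^2$ and $\mathbb E\sum_{j\ge2}\zeta_{ij}^2$ are at most $(k-1)v\le1/128$. A failure therefore has probability at most $1/64$. Failures at $i$ are independent across rounds, since each depends only on that round's decoys and signs.

A round that does not fail moves the balance at $i$ toward zero by $|Z_i|$, stopping at zero. By (F1), a failure moves it by at most $3|Z_i|$, and a zero balance stays zero. So if $D_{R,i}\ne0$ after $f$ failures, then $R/2-(R-f)+3f>0$, that is, $f>R/8$. Markov's inequality for $8^f$ gives

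$$\mathbb P(D_{R,i}\ne0)\le e^{7R/64}\,8^{-R/8}\le e^{-R/8}\le\frac1{20m}.$$

Also $|D_{R,i}|\le7R/2$. Hence $Z'=2D_R/(7R)$ lies in the cube and satisfies

$$\mathbb EZ_i'^2\le\frac1{20m},\qquad Z=\frac2R\sum_l\Delta_l+7Z'.$$

*The final balance is small in norm.* With probability at least $0.95$ we have $\sum_i\nu_i(0)Z_i'^2\le1$. For such a value $z$ of $Z'$, (3) gives $\mathrm{KL}(P_0\|P_{z/2})\le1/3$. By Pinsker's inequality, these two laws are at total variation distance less than $1/2$.

The closed balls of radius $2r$ about $0$ and $Wz/2$ have probability at least $3/4$ under $P_0$ and $P_{z/2}$ respectively. They must therefore intersect, and so $\|Wz\|\le8r$.

*Total error.* We have $\psi_l-W\Delta_l=4s_1(O_l-W\theta)$, whose expected norm is at most $4r$. Hence $\psi-(2/R)\sum_lW\Delta_l$ has expected norm at most $8r$, and norm at most $160r$ with probability at least $0.95$. Adding $7\|WZ'\|\le56r$ proves the lemma. ∎

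*Proof of Proposition 2.* Suppose $\mathcal E_A(N)>432r$. Then there is an $h\ge1$ such that every $\Theta(\rho,h/N)$ has a $432r$-separated subset with more than $e^h$ points. A uniform point $Z$ of such a subset satisfies $\sum_i\rho_i\mathbb EZ_i^2\le h/N$ and

$$\sup_y\mathbb P(\|WZ-y\|\le216r)\le e^{-h}.\tag{8}$$

Condition (8) is preserved by mixtures. The vectors $(\mathbb EZ_i^2)_i$ of finitely supported laws on the cube that satisfy (8) thus form a convex set.

Suppose this set missed $\{y:y_i<2h/N\text{ for all }i\}$. A separating hyperplane would give a probability vector $\rho$ with $\sum_i\rho_i\mathbb EZ_i^2\ge2h/N$ for all those laws, contrary to the first paragraph. So one law satisfies both (8) and $\max_i\mathbb EZ_i^2\le2h/N$.

Apply Lemma 1 to that law. Since $N=4000mR$, it gives $I(Z;\psi)\le0.192h$. On the other hand, the event $\|\psi-WZ\|\le216r$ has probability at least $0.9$ under the joint law, and at most $e^{-h}$ under the product of the marginals. Data processing gives

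$$I(Z;\psi)\ge0.9h-\log2>0.2h.$$

This contradiction shows $\mathcal E_A(N)\le432r$. Let $r\downarrow r_{\rm seq}(M)$. ∎

### A.5 Theorem 2 (Any Subgroups, Any Norm)

Write $r=r_{\rm seq}(M)$. We divide the cells into bands and estimate each band separately. The root mean squared errors add by Minkowski's inequality.

*Bands.* On the cells with $\kappa_iM\le1$, report zero. Proposition 2 with $m=1$, together with (4), bounds this error by $Cr$.

On the other cells, the values $\kappa_i$ vary by a factor of at most $\min(\Gamma,M)$. For $L\ge2$, split these cells into

$$S\le1+\frac{\log\min(\Gamma,M)}{\log L}$$

bands, within each of which $\kappa_i$ varies by a factor of at most $L$. For a band $A$, put $\kappa=\min_A\kappa_i$ and $m=M\max_A\kappa_i$. Then $1<m\le M$ and $m/\kappa\le LM$. Proposition 2 gives $\mathcal E_A(N)\le Cr$ for an $N$ with $2m\le N\le Cm\log M$.

*Part (ii).* Take $L=B^{1/10}$, which is at least 2 for $M\ge M_0$. Apply Proposition 1 to each band, where $J\le C\log M/\log B$. The total error is at most $C\Lambda(M,B,\Gamma)\,r$. Both $S$ and $J$ are at most $C\log M$, so the number of units is at most

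$$CL^2M\log^3M\le CB^{19/20}M.$$

For $M\ge M_0$ this is at most $BM$.

*Part (i).* Take $L=2$, and for each band let $N'=cm/(S\log M)$ with $c$ small.

If $N'\ge2$, Proposition 1 at $N'$ uses at most $M/S$ units. By (4), its error is at most

$$C\log M\,\sqrt{N/N'}\,r\le C\sqrt S\,\log^2M\,r.$$

If $N'<2$, then $N\le CS\log^2M$. By (4), reporting zero has error at most $C\sqrt S\log M\,r$. Summing over the $S$ bands proves (i). ∎

### A.6 Theorem 3 (Sharpness)

**Parameters.** Put

$$L=\lceil B^6\rceil,\qquad J=1+\Big\lfloor\frac{\log M}{8\log L}\Big\rfloor,\qquad S=\min\Big\{J,\,1+\Big\lfloor\frac{\log\Gamma}{\log L}\Big\rfloor\Big\},\qquad T=JS.$$

For $M\ge M_0$ we have $c\Lambda(M,B,\Gamma)\le T\le\log^2M\le\sqrt B$.

A *type* is a pair $t=(j,s)$ with $0\le j<J$ and $0\le s<S$. We call $j$ its level and order types lexicographically. Type $t$ has $k_t=L^{j+s}$ *blocks* and signal-to-noise bound $\kappa_t=L^{s+1-S}$. The spread of these bounds is $L^{S-1}\le\Gamma$.

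Choose a multiple $d$ of $L^{J-1}$ such that $D=dL^{S-1}$ lies in $[8TBM,16TBM]$. Let $d_j=dL^{-j}$. Then

$$k_t/\kappa_t\le M^{1/4},\qquad k_td_j/\kappa_t=D.\tag{9}$$

**Population and subgroups.** An *address* $w$ consists of:

- one block $w_t$ of each type;
- nested intervals $\{1,\dots,d\}=I_0\supset I_1\supset\dots\supset I_{J-1}$, each being one of the $L$ equal consecutive parts of its predecessor.

Thus $|I_j|=d_j$, and there are at most $M^T$ addresses.

A covariate value consists of a block, a sign $z_w$ for every address $w$, and a vector $\xi\in\mathbb F_2^d$. The target $Q$ is uniform. In blocks of type $t$, both arms have $b=1/2$ and $\sigma^2=1/(4\kappa_t)$. The conditional effect $\tau(x)=\mu_{x,1}-\mu_{x,0}$ therefore lies in $[-1,1]$.

For $u\in\mathbb F_2^d$, define the characters

$$\chi_{w,u}(z,\xi)=z_w(-1)^{u\cdot\xi}.$$

They are orthonormal on each block and have mean zero. Given $w$, let $u^j$ be $u$ with the coordinates outside $I_j$ set to zero.

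There is one subgroup $G_{w,u}$ for each pair $(w,u)$. For every type $t=(j,s)$, it contains the half of block $w_t$ on which $\chi_{w,u^j}=1$. Its effect is

$$\frac1T\sum_t\big(\bar\tau(w_t)+c_t(w,u)\big),\tag{10}$$

where $\bar\tau(w_t)$ is the mean of $\tau(x)$ on block $w_t$, and $c_t(w,u)$ is the Fourier coefficient of $\tau(x)$ at $\chi_{w,u^j}$ on that block.

**Two subroutines.** Let $\eta=1/T$. A *probe* at a covariate value $x$ of type $t$ is the difference in means between $1/\kappa_t$ treated and $1/\kappa_t$ control units at $x$. It has mean $\tau(x)$ and second moment at most 2. Both subroutines use median of means and fail with probability at most $M^{-3}$.

*Fit.* Given $n$ characters, possibly including the constant, estimate their coefficients on a block within $\eta$. This takes $CT^2(\log n+\log M)$ probes at uniform points. The points do not depend on which characters are requested.

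*Search.* Fix a block and a set $I\subseteq\{1,\dots,d\}$. For an address $w$ and $y\in\mathbb F_2^I$, let $\omega(w,y)$ be the sum of the squared coefficients at $\chi_{w,u}$ over all $u$ with $u|_I=y$. These weights sum to at most 1.

Draw $(z,\xi)$ uniformly, and obtain $(z',\xi')$ by redrawing $z$ and $\xi|_I$. Parseval's identity in the coordinates outside $I$ gives

$$\omega(w,y)=\mathbb E\big[\tau(z,\xi)\,\tau(z',\xi')\,z_wz'_w\,(-1)^{y\cdot(\xi+\xi')|_I}\big].$$

Hence $CT^4(|I|+T\log M)$ probes, taken in pairs, estimate all the weights within $\eta^2/4$. Return the pairs whose estimate is at least $\eta^2/2$, keeping at most $4T^2$ of them. On success this truncation removes nothing. The list then contains $(w,u|_I)$ whenever the coefficient at $\chi_{w,u}$ has magnitude at least $\eta$.

**The two-wave design.** In the first wave, search every block with $I=\varnothing$, which returns a list of addresses. In every block also draw an independent reserve sample, large enough to fit $M$ characters.

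In the second wave, do the following for each block of type $(j,s)$ and each address $w$ on its list.

(a) For every $s'>s$, fit all $2^{d_j}$ characters $\chi_{w,u^j}$ on block $w_{(j,s')}$.

(b) If $j<J-1$, search the same block again with $I$ equal to the interval $I_{j+1}$ of $w$. Keep the returned pairs that have address $w$.

A pair $(w,y)$ kept in (b) determines $\chi_{w,u^{j'}}$ for every $j'>j$ and every $u$ extending $y$. Use the reserve samples to fit these characters on the corresponding blocks of $w$, and to fit all block means. At most $16T^5M^{1/4}<M$ pairs are kept, so the reserve samples suffice.

Estimate each unfitted coefficient by zero. Substitute into (10) and clip to $[-1,1]$.

*Cost.* By (9), the three parts use at most the following numbers of units:

| Part | Units |
|---|---|
| First wave | $CT^6M^{1/4}\log M$ |
| Step (a) | $CT^6(D/L+M^{1/4}\log M)$ |
| Step (b) | $CT^7(D/L+TM^{1/4}\log M)$ |

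The factor $1/L$ comes from $\kappa_{(j,s')}\ge L\kappa_{(j,s)}$ in (a), and from $d_{j+1}=d_j/L$ in (b). The total is at most

$$CT^8\big(BM/L+M^{1/4}\log M\big)\le C\big(M/B+M^{1/4}\log^{17}M\big).$$

This is at most $M$ for $M\ge M_0$.

*Error.* There are at most $M$ subroutine calls, so all succeed with probability at least $1-M^{-2}$. Assume they do, and fix $(w,u)$. Every coefficient with $|c_t(w,u)|<\eta$ has error at most $\eta$, whether fitted or not.

Let $t^*=(j,s)$ be the first type with $|c_{t^*}(w,u)|\ge\eta$, if there is one. Its error is at most 1. Block $w_{t^*}$ lists $w$, so (a) fits all later types at level $j$. If $j<J-1$, step (b) returns $(w,u|_{I_{j+1}})$, so all types at later levels are fitted too.

The error in (10) is therefore at most $1/T+2\eta=3/T$, simultaneously for all subgroups. The root mean squared error is at most $3/T+2/M\le C/\Lambda(M,B,\Gamma)$.

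**The one-wave lower bound.** Fix a one-wave design with at most $BM$ units and condition on its seed. Draw $w$ and $u$ independently and uniformly.

Let all control outcomes be zero, and let all outcomes outside the blocks of $w$ be zero. In block $w_t$ with $t=(j,s)$, let a treated outcome equal $\chi_{w,u^j}/(2\kappa_t)$ with probability $\kappa_t$, and zero otherwise. These laws satisfy Assumption 1. Toss the coins that decide whether an outcome is nonzero in advance for all sampled units, and reveal $w$ to the estimator.

*What the data reveal.* A nonzero outcome at level $j$ reveals one linear form in $u$, whose coefficient vector is the unit's $\xi$ restricted to $I_j$. Let $E_j\subseteq\mathbb F_2^{I_j}$ be the span of these vectors. By (9), a unit at level $j$ has a nonzero outcome with probability at most $\kappa_t/k_t=d_j/D$. Hence

$$\mathbb E\dim E_j\le BMd_j/D\le d_j/(8J).$$

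Let $V_j=(E_0+\dots+E_j)\cap\mathbb F_2^{I_j}$. Since $E_j\subseteq\mathbb F_2^{I_j}$, for $j\ge1$ we have

$$V_j=(V_{j-1}\cap\mathbb F_2^{I_j})+E_j.$$

Condition on the coins, the blocks of $w$, and $I_{j-1}$. Then $V_{j-1}$ is fixed, and $I_j$ is uniform over $L$ disjoint intervals. The intersections of $V_{j-1}$ with these $L$ coordinate subspaces have total dimension at most $\dim V_{j-1}$. Therefore

$$\mathbb E\dim V_j\le L^{-1}\,\mathbb E\dim V_{j-1}+d_j/(8J).$$

By induction, $\mathbb E\dim V_j\le(j+1)d_j/(8J)$.

Let $E=E_0+\dots+E_{J-1}$. Then $E\cap\mathbb F_2^{I_j}=V_j+E_{j+1}+\dots+E_{J-1}$, which has expected dimension at most $d_j/8$. With probability at least $7/8$, some coordinate vector indexed by $I_j$ lies outside $E$.

*Two posterior draws.* Given $w$ and the data, $u$ is uniform on the solutions of the revealed equations. Let $u'$ be a conditionally independent draw from that law. A coordinate whose vector lies outside $E$ is a fair bit under it. So for each $j$,

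$$\mathbb P\big(u|_{I_j}\ne u'|_{I_j}\big)\ge7/16.$$

Under $u$, the effect of $G_{w,u}$ is $1/2$. Under $u'$, orthogonality and (10) make it

$$\frac1{2J}\,\#\{j:u|_{I_j}=u'|_{I_j}\}.$$

The two vectors of subgroup effects are thus at expected maximum-norm distance at least $7/32$. The pairs $(u,\text{data})$ and $(u',\text{data})$ have the same law given $w$. By the triangle inequality, every estimator has expected error at least $7/64>1/10$. ∎
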